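\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Transient Performance Gap Formula in
Linear-Quadratic Control with Unknown Constant Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Wang, Liu, Cao, and Yang combined Riccati feedback with primal-dual
dynamics to drive a linear system with an unknown constant disturbance to
the steady state of least quadratic cost. Their main theorem gives the exact
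cost gap between this controller and the overtaking optimal controller that
knows the disturbance. It assumes stabilizability, detectability, and
asymptotic stability of the primal-dual dynamics. We give a short proof under
the same assumptions. The steady-state Lagrangian, expanded at its stationary
point, expresses the excess cost as the energy of one residual signal. For
the primal-dual controller, this signal is a linear function of the
optimizer's error and does not involve the plant state. The gap is therefore
an observability Gramian evaluated at the initial error, and the closed-loop
Lyapunov equation and block inversions of the original proof are not needed.
The same identity also yields steady-state optimality and overtaking
optimality among controls with bounded input and state. A scalar example
checks the formula by direct integration.
\end{abstract}

\section{Introduction}

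A controller that responds to a disturbance is judged both by the operating
point it reaches and by the cost it incurs on the way. For a linear
time-invariant (LTI) system with quadratic cost, the best operating point
solves a quadratic program. If the disturbance is not measured, this program
has to be solved while the plant is running, and one would like to know how
much the missing information costs.

\textit{Feedback-based optimization} reaches the optimal operating point by
placing an optimization algorithm in the control loop. A survey is given in
\cite{hauswirth}, and stability and tracking of primal-dual schemes are
studied in \cite{colombino}. The accumulated cost usually diverges in this
setting, so transients are compared by \textit{overtaking optimality}. This
criterion is applied to periodic tracking in \cite{artstein} and to
linear-quadratic problems with affine terms in \cite{breiten}. For a known
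constant target, the optimal feedback and its value function are recorded in
\cite[Proposition 1.5]{esteve}.

Li \textit{et al.} \cite{li} connect these two lines of work. For a
stabilizable and detectable system, they identify the overtaking optimal
feedback (their Theorem 1) and replace its unknown setpoint by the state of a
primal-dual algorithm. Provided that the algorithm is asymptotically stable,
they show that the closed loop is too (Theorem 2) and determine the exact
performance gap (Theorem 3). The last result is their main one, and theirs is
the only proof of it that we know. It evaluates the two costs separately,
using four preparatory lemmas. For a plant of order $n$, it solves a
$3n\times3n$ Lyapunov equation, inverts the closed-loop matrix by blocks, and
verifies that the remaining cross terms cancel.

We replace this computation by completion of squares, a classical technique
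\cite{willems}. The increase of a quadratic cost caused by feeding back an
estimate was already studied for observers in \cite{bongiorno}. Recent works
write such an increase as the energy of an input residual, for observer-based
control \cite{duan} and for output regulation
\cite[Eqs.~(7) and (12)]{dinh}. In those problems the running cost vanishes
at the target. Here it generally does not, and we absorb its linear terms with
the steady-state multiplier, as is done in economic model predictive control
\cite{diehl} and turnpike theory \cite[Lemma 2.2]{esteve}. The resulting
identity is not new: an equivalent one is obtained by a longer expansion in
the Appendix of \cite{li}, where it serves only to prove overtaking
optimality. Our observation is that it also gives the gap formula at once.
The contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem 3]{li} under its original hypotheses, for all
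initial states, by substituting the controller into this identity. The
zero-gap condition and the inverse dependence on a common gain factor follow
from the same expression.
\item We derive the identity in two steps from the steady-state Lagrangian
and use it for the supporting results as well. Only the standard solvability
theorems for Riccati and Lyapunov equations are quoted. No result of
\cite{li} is assumed.
\end{itemize}

Section II sets up the problem. Section III proves the identity and states
the overtaking optimality result. Section IV puts the controller of \cite{li}
in cascade form, and Section V proves the gap formula. An example and
conclusions follow in Sections VI and VII. Theorems 1--3 are numbered as
their counterparts in \cite{li}.

\section{Problem Formulation}

This section fixes the notation, states the two quoted facts, and recalls the
problem of \cite{li}.

\subsection{Notations}

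Vectors are stacked by $\col(\cdot)$, and $\diag(\cdot)$ forms a block
diagonal matrix. The Euclidean norm and its induced matrix norm are written
$\norm{\cdot}$. Positive definite and semidefinite matrices are symmetric,
and for such a matrix $X$ we put $\norm{z}_X^2:=z^\top Xz$. A matrix is
Hurwitz if its eigenvalues have negative real parts. Inputs are measurable
and locally bounded, and differential equations hold almost everywhere.

\subsection{Preliminaries}
\label{sec_prelim}

\subsubsection{Algebraic Riccati equation}
Let $Q$ be positive semidefinite, $R$ positive definite, and
$G:=BR^{-1}B^\top$. If $(A,B)$ is stabilizable and $(A,Q)$ is detectable,
then
\begin{equation}
\label{eq_are}
Q+PA+A^\top P=PGP
\end{equation}
has exactly one positive semidefinite solution $P$, and $A-GP$ is Hurwitz
\cite{kucera}. We write
\begin{equation*}
K:=R^{-1}B^\top P,\qquad M:=A-BK=A-GP,
\end{equation*}
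so that $PB=K^\top R$ and $PGP=K^\top RK$.

\subsubsection{Lyapunov equation}
If $S$ is Hurwitz and $Y$ is positive semidefinite, the only solution of
$XS+S^\top X+Y=0$ is the Gramian $X=\int_0^\infty e^{S^\top t}Ye^{St}dt$
\cite{hespanha}.

\subsection{Problem description}

The plant is
\begin{equation}
\label{eq_plant}
\dot x=Ax+Bu+Cd,\qquad x(0)=x_0,
\end{equation}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and constant
disturbance $d\in\mathbb R^p$. Its optimal steady state is defined by
\begin{subequations}
\label{eq_static}
\begin{align}
\min_{x,u}\quad &f(x,u):=\tfrac12\norm{x}_Q^2+\tfrac12\norm{u}_R^2\\
\text{s.t.}\quad &Ax+Bu+Cd=0,
\end{align}
\end{subequations}
where $Q$ is positive semidefinite and $R$ is positive definite. The cost
accumulated up to time $\tau$ is
\begin{equation*}
J_\tau(u):=\int_0^\tau f(x(t),u(t))\,dt.
\end{equation*}
Controls are always compared from the same, arbitrary, $x_0$.

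\begin{assumption}
\label{as_system}
$(A,B)$ is stabilizable and $(A,Q)$ is detectable.
\end{assumption}

\begin{definition}
A control is \textit{admissible} if it and its state trajectory are bounded
on $[0,\infty)$. An admissible control $u^*$ is \textit{overtaking optimal}
if $\limsup_{\tau\to\infty}\{J_\tau(u^*)-J_\tau(u)\}\le0$ for every
admissible $u$.
\end{definition}

As in \cite{li}, the symbol $\Theta$ stands for the divergent integral
$\int_0^\infty1\,dt$ in the following sense.

\begin{definition}
\label{def_theta}
For real $a$ and $c$, the notation $J_\infty=c+a\Theta$ means that
$J_\tau-a\tau\to c$ as $\tau\to\infty$.
\end{definition}

There are two control objectives.
\begin{itemize}
\item \textbf{P1}: convergence of $(x,u)$ to the minimizer of
\eqref{eq_static};
\item \textbf{P2}: least accumulated cost in the overtaking sense.
\end{itemize}

\section{Overtaking Optimal Controller}

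Both objectives will be handled through the Lagrangian of \eqref{eq_static},
\begin{equation*}
L(x,u,\lambda):=f(x,u)+\lambda^\top(Ax+Bu+Cd).
\end{equation*}
Its stationary points $(\bar x,\bar u,\bar\lambda)$ are the solutions of
\begin{equation}
\label{eq_kkt}
\bar u=-R^{-1}B^\top\bar\lambda,\qquad
T\begin{bmatrix}\bar x\\ \bar\lambda\end{bmatrix}
+\begin{bmatrix}0\\ Cd\end{bmatrix}=0,
\end{equation}
where
\begin{equation*}
T:=\begin{bmatrix}-Q&-A^\top\\ A&-G\end{bmatrix}.
\end{equation*}

\begin{lemma}
\label{lem_stationary}
Under Assumption \ref{as_system}, $L$ has exactly one stationary point.
\end{lemma}

\begin{IEEEproof}
We show that $T$ is nonsingular, by the usual Riccati substitution. If
$T\col(y,\lambda)=0$, then $A^\top\lambda=-Qy$ and $G\lambda=Ay$. Hence
\begin{equation*}
M^\top(\lambda-Py)=-(Q+PA+A^\top P-PGP)y=0.
\end{equation*}
Since $M$ is invertible, $\lambda=Py$. Then $My=Ay-G\lambda=0$, so
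$y=\lambda=0$.
\end{IEEEproof}

Put $\bar f:=f(\bar x,\bar u)$, $\tilde x:=x-\bar x$, and
$\tilde u:=u-\bar u$. Define the \textit{residual} $v$ and the function $W$
by
\begin{equation*}
v:=\tilde u+K\tilde x,\qquad
W(x):=\bar\lambda^\top\tilde x+\tfrac12\norm{\tilde x}_P^2.
\end{equation*}
Because $A\bar x+B\bar u+Cd=0$, the right-hand side of \eqref{eq_plant} is
\begin{equation}
\label{eq_error}
Ax+Bu+Cd=M\tilde x+Bv.
\end{equation}

\begin{lemma}
\label{lem_identity}
Under Assumption \ref{as_system}, all $x\in\mathbb R^n$ and
$u\in\mathbb R^m$ satisfy
\begin{equation}
\label{eq_square}
L(x,u,\bar\lambda+P\tilde x)=\bar f+\tfrac12\norm{v}_R^2.
\end{equation}
Consequently, along every trajectory of \eqref{eq_plant},
\begin{equation}
\label{eq_cost}
J_\tau(u)=\tau\bar f+W(x_0)-W(x(\tau))+\tfrac12\int_0^\tau\norm{v}_R^2dt.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The polynomial $L$ has degree two, with value $\bar f$ and gradient zero at
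$(\bar x,\bar u,\bar\lambda)$. Thus $L-\bar f$ equals the quadratic part of
$L$ evaluated at the increment from that point. For the increment
$(\tilde x,\tilde u,P\tilde x)$, this is
\begin{align*}
&f(\tilde x,\tilde u)+\tilde x^\top P(A\tilde x+B\tilde u)\\
&\quad=\tfrac12\tilde x^\top K^\top RK\tilde x
+\tilde x^\top K^\top R\tilde u+\tfrac12\tilde u^\top R\tilde u
=\tfrac12\norm{v}_R^2,
\end{align*}
by \eqref{eq_are} and $PB=K^\top R$. This proves \eqref{eq_square}. Since
$\nabla W(x)=\bar\lambda+P\tilde x$, the left-hand side of \eqref{eq_square}
equals $f(x,u)+\frac{d}{dt}W(x)$ along a trajectory. Integration gives
\eqref{eq_cost}.
\end{IEEEproof}

Lemma \ref{lem_identity} solves the steady-state problem. At a feasible point
of \eqref{eq_static}, identity \eqref{eq_square} reads
$f=\bar f+\frac12\norm{v}_R^2\ge\bar f$. Equality forces $v=0$, and then
$M\tilde x=0$ by \eqref{eq_error}, so $\tilde x=0$ and $\tilde u=0$. Hence
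$(\bar x,\bar u)$ is the unique minimizer. The dynamic problem is likewise
solved by setting $v=0$.

\begin{theorem}
\label{th_overtaking}
Under Assumption \ref{as_system}, the feedback
\begin{equation}
\label{eq_ustar}
u^*=-K(x-\bar x)+\bar u
\end{equation}
makes $\bar x$ globally exponentially stable, is admissible, and converges to
$\bar u$. Every admissible control $u$, with residual $v$ along its own
trajectory, satisfies
\begin{equation}
\label{eq_excess}
\lim_{\tau\to\infty}\{J_\tau(u)-J_\tau(u^*)\}
=\tfrac12\int_0^\infty\norm{v}_R^2dt\in[0,\infty].
\end{equation}
In particular, $u^*$ is overtaking optimal, and it is the only such control
up to sets of measure zero.
\end{theorem}

The proof is a passage to the limit in \eqref{eq_cost}. We place it in the
Appendix because the gap formula does not depend on it. Thus
\eqref{eq_ustar} meets \textbf{P1} and \textbf{P2}, but its setpoint
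$(\bar x,\bar u)$ requires knowledge of $d$.

\section{Near-optimal Controller}

We now recall the disturbance-independent controller of \cite{li} and compute
its residual.

\subsection{Near-optimal controller design}

Choose positive definite gains $K^y,K^\lambda$, and set
$K^S:=\diag(K^y,K^\lambda)$ and $S:=K^ST$. The controller runs primal-dual
dynamics for \eqref{eq_kkt} and uses their state in place of
$(\bar x,\bar\lambda)$:
\begin{subequations}
\label{eq_controller}
\begin{align}
\label{eq_pd}
\begin{bmatrix}\dot y\\ \dot\lambda\end{bmatrix}
&=K^S\left(T\begin{bmatrix}y\\ \lambda\end{bmatrix}
+\begin{bmatrix}0\\ Cd\end{bmatrix}\right),\\
\label{eq_up}
u^p&=-K(x-y)-R^{-1}B^\top\lambda.
\end{align}
\end{subequations}
The initial state $(y_0,\lambda_0)$ is arbitrary. To implement
\eqref{eq_controller}, one stores $\mu:=\lambda-K^\lambda x$ instead of
$\lambda$, as in \cite{li}. By \eqref{eq_plant} and \eqref{eq_controller},
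\begin{equation}
\label{eq_mu}
\dot\mu=K^\lambda M(y-x),\qquad \lambda=\mu+K^\lambda x,
\end{equation}
and $d$ no longer appears. This invertible change of coordinates affects
neither stability nor cost.

\begin{remark}
Equations \eqref{eq_controller} are (16)--(17) in the arXiv version of
\cite{li}. Three formulas derived from them there contain sign misprints:
$x-y$ should be $y-x$ in (18c), and $BR^{-1}B^\top$ should carry a minus sign
in (19a) and in the last diagonal block of (26a).
\end{remark}

\subsection{Asymptotic stability}

Let $\eta:=\col(y-\bar x,\lambda-\bar\lambda)$ be the optimizer's error, and
let $H:=\begin{bmatrix}K&-R^{-1}B^\top\end{bmatrix}$. By \eqref{eq_kkt} and
\eqref{eq_up}, the residual of $u^p$ is
\begin{equation}
\label{eq_residual}
v=K(y-\bar x)-R^{-1}B^\top(\lambda-\bar\lambda)=H\eta.
\end{equation}
The plant state has dropped out, which is the reason for the gap formula. By
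\eqref{eq_kkt}, \eqref{eq_error}, and \eqref{eq_pd}, the closed loop is the
cascade
\begin{equation}
\label{eq_cascade}
\dot{\tilde x}=M\tilde x+BH\eta,\qquad \dot\eta=S\eta.
\end{equation}
The second hypothesis of \cite{li} concerns the driving part of this cascade.

\begin{assumption}
\label{as_S}
All eigenvalues of $S$ have negative real parts.
\end{assumption}

\begin{theorem}
\label{th_stability}
Under Assumptions \ref{as_system} and \ref{as_S}, the closed loop
\eqref{eq_plant}, \eqref{eq_controller} has the unique equilibrium
$(x,y,\lambda)=(\bar x,\bar x,\bar\lambda)$, which is globally exponentially
stable.
\end{theorem}

\begin{IEEEproof}
System \eqref{eq_cascade} is linear and block triangular, and its diagonal
blocks $M$ and $S$ are Hurwitz.
\end{IEEEproof}

It follows that $u^p\to\bar u$, so \textbf{P1} is met without knowledge of
$d$. It remains to measure the loss in \textbf{P2}.

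\section{Transient Performance Analysis}

Both performance indices are read off from \eqref{eq_cost}. We write
$J_\tau^*:=J_\tau(u^*)$ and $J_\tau^p:=J_\tau(u^p)$.

\subsection{Performance under the overtaking optimal controller}

Under \eqref{eq_ustar} we have $v=0$, so $\tilde x\to0$ by \eqref{eq_error}
and $W(x(\tau))\to0$. Therefore \eqref{eq_cost} gives
\begin{equation}
\label{eq_Jstar}
J_\infty^*=W(x_0)+\bar f\,\Theta.
\end{equation}

\subsection{Performance under the near-optimal controller}

\begin{theorem}
\label{th_gap}
Under Assumptions \ref{as_system} and \ref{as_S}, let $P^S$ be the unique
solution of $P^SS+S^\top P^S+H^\top RH=0$. Then, for every constant $d$ and
all $x_0,y_0,\lambda_0$,
\begin{equation}
\label{eq_gap}
J_\infty^p=J_\infty^*+\tfrac12\norm{\eta_0}_{P^S}^2,\qquad
\eta_0:=\begin{bmatrix}y_0-\bar x\\ \lambda_0-\bar\lambda\end{bmatrix}.
\end{equation}
\end{theorem}

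\begin{IEEEproof}
By \eqref{eq_residual} and \eqref{eq_cascade}, $v(t)=He^{St}\eta_0$. By
Theorem \ref{th_stability}, $W(x(\tau))\to0$. Hence \eqref{eq_cost} gives
\begin{equation*}
J_\tau^p-\tau\bar f\;\to\;
W(x_0)+\tfrac12\int_0^\infty\norm{He^{St}\eta_0}_R^2dt.
\end{equation*}
The integral equals $\norm{\eta_0}_{P^S}^2$ by the Gramian formula of Section
\ref{sec_prelim}. Comparison with \eqref{eq_Jstar} yields \eqref{eq_gap}.
\end{IEEEproof}

This is exactly \cite[Theorem 3]{li}, because
\begin{equation*}
H^\top RH=\begin{bmatrix}K^\top RK&-K^\top B^\top\\
-BK&BR^{-1}B^\top\end{bmatrix}
\end{equation*}
is the matrix called $\tilde Q_2$ there.

\begin{remark}
The computation in \cite{li} has to show that the cost contains no term
coupling $\tilde x(0)$ with $\eta_0$ and no term linear in $\eta_0$. In
\eqref{eq_cost} neither can arise, since $W$ depends only on the plant state
and $v$ only on $\eta$. The linear term of $J_\infty^*$ is given in \cite{li}
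with the coefficient $(-\bar x^\top Q+\bar u^\top RK)M^{-1}$. By
\eqref{eq_kkt} this equals
$\bar\lambda^\top(A-BK)M^{-1}=\bar\lambda^\top$, in agreement with
\eqref{eq_Jstar}.
\end{remark}

\subsection{Discussion}

The two consequences drawn in \cite[Lemmas 9 and 10]{li} are properties of
the signal $v(t)=He^{St}\eta_0$.

\begin{corollary}
Under Assumptions \ref{as_system} and \ref{as_S}:
\begin{enumerate}
\item The gap in \eqref{eq_gap} is zero if and only if $\eta_0$ lies in the
unobservable subspace of $(S,RH)$, where
$RH=\begin{bmatrix}RK&-B^\top\end{bmatrix}$.
\item Replacing $K^S$ by $kK^S$ with $k>0$, while keeping $(y_0,\lambda_0)$
fixed, divides the gap by $k$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The gap is $\frac12\int_0^\infty\norm{v}_R^2dt$. It vanishes exactly when
$RHe^{St}\eta_0=0$ for all $t\ge0$, which is the definition of the
unobservable subspace. The new gain replaces $S$ by the Hurwitz matrix $kS$
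and $v(t)$ by $v(kt)$, so the integral is divided by $k$.
\end{IEEEproof}

\begin{remark}
An integral form of the gap holds under Assumption \ref{as_system} alone.
Since $T+T^\top=-2\diag(Q,G)$, the quantity $\eta^\top(K^S)^{-1}\eta$ is
nonincreasing. Thus $\eta$ is bounded, and $u^p$ is admissible by
\eqref{eq_cascade}. Theorem \ref{th_overtaking} then gives
$J_\tau^p-J_\tau^*\to\frac12\int_0^\infty\norm{He^{St}\eta_0}_R^2dt$, where
the limit may now be infinite.
\end{remark}

\section{Case Study}

Consider $\dot x=u+d$ with $Q=R=1$, gains $K^y=K^\lambda=k>0$, and
$x_0=y_0=\lambda_0=0$. Here $P=K=1$,
$(\bar x,\bar u,\bar\lambda)=(0,-d,d)$, $S=-kI$, and
$H=\begin{bmatrix}1&-1\end{bmatrix}$. The residual is $v(t)=de^{-kt}$, so
Theorem \ref{th_gap} predicts the gap $d^2/(4k)$.

We check this directly for $k\ne1$. Under $u^*$ the state stays at zero and
$J_\tau^*=\tau d^2/2$. Under $u^p$ it is $x(t)=d(e^{-t}-e^{-kt})/(k-1)$, and
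$u^p=\dot x-d$. Since $\int_0^\infty\dot x\,dt=0$, the gap is
\begin{equation*}
\frac12\int_0^\infty(x^2+\dot x^2)\,dt
=\frac{d^2}{4k(k+1)}+\frac{d^2}{4(k+1)}=\frac{d^2}{4k}.
\end{equation*}

\section{Conclusion}

The three theorems of \cite{li} have been proved under their original
hypotheses from one identity and one cascade. For a stabilizable and
detectable LTI system with a constant disturbance, the excess cost of an
admissible control is half the $R$-weighted energy of its residual. The
residual of the primal-dual controller is the free response
$He^{St}\eta_0$, whose energy is given by a Gramian when $S$ is Hurwitz.
Time-varying disturbances are not covered by this analysis.

\section*{Appendix}

\subsubsection*{Proof of Theorem \ref{th_overtaking}}
Under \eqref{eq_ustar}, $v=0$ and $\dot{\tilde x}=M\tilde x$. Hence the
corresponding state $x^*$ and input $u^*$ converge exponentially to $\bar x$
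and $\bar u$, and $u^*$ is admissible. For any admissible $u$,
\eqref{eq_cost} gives
\begin{align*}
J_\tau(u)-J_\tau(u^*)&=\tfrac12\int_0^\tau\norm{v}_R^2dt\\
&\quad-W(x(\tau))+W(x^*(\tau)),
\end{align*}
where $W(x(\tau))$ is bounded and $W(x^*(\tau))\to0$.

We finish with the customary two cases, as in \cite[Appendix]{li} and
\cite[Theorem 1]{schiessl}. If the integral diverges, both sides of
\eqref{eq_excess} are $+\infty$. Otherwise $v$ is square integrable.
Variation of constants for $\dot{\tilde x}=M\tilde x+Bv$ on $[\tau/2,\tau]$
and the Cauchy--Schwarz inequality give
\begin{align*}
\norm{\tilde x(\tau)}&\le\big\Vert e^{M\tau/2}\big\Vert
\sup_{t\ge0}\norm{\tilde x(t)}\\
&\quad+\bigg(\int_0^\infty\norm{e^{Ms}B}^2ds
\int_{\tau/2}^\infty\norm{v}^2dt\bigg)^{1/2},
\end{align*}
which tends to zero. Thus $W(x(\tau))\to0$, and \eqref{eq_excess} holds
again.

The limit in \eqref{eq_excess} is nonnegative, so $u^*$ is overtaking
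optimal. If $u$ is overtaking optimal too, the limit is zero. Then $v=0$
almost everywhere, so $x=x^*$ and $u=u^*$ almost everywhere.
\hfill$\blacksquare$

\end{document}
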